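# The explicit solution of strictly convex multi-parametric quadratic programs: a proof without multipliers

Claude

*Autonomous unpublished manuscript*

*The optimizer of a strictly convex multi-parametric quadratic program can be written using only affine maps and minima of two numbers. One short induction establishes this formula. Continuity and piecewise affinity are then read off from it, whether or not the constraints are degenerate.*

**Abstract**

Bemporad, Morari, Dua, and Pistikopoulos (2002) studied quadratic programs with a positive definite Hessian and linear constraints whose right-hand side is affine in a parameter ranging over a convex set. They showed that the feasible parameters form a convex set, on which the optimizer is continuous and piecewise affine and the value is continuous, convex, and piecewise quadratic. We prove this theorem in full by expressing the optimizer through the optimizers obtained when one constraint is deleted. The proof needs no Lagrange multipliers, no rank condition, no theorem on linear inequalities, and no separate continuity argument. We recover the explicit model predictive controller. We also recover the infinite horizon regulator on compact sets of states of finite cost, for stabilizable systems with positive definite weights and constraints that hold strictly at the origin.

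*Keywords:* Multi-parametric programming; Piecewise affine controllers; Degeneracy; Predictive control

## 1. Introduction

A model predictive controller for a constrained linear system solves a quadratic program (QP) at each sampling instant. With the state regarded as a parameter, these problems form a *multi-parametric quadratic program* (mp-QP). Explicit model predictive control (MPC) rests on Theorem 4 of Bemporad et al. (2002), by which the optimizer of a strictly convex mp-QP is continuous and piecewise affine.

It is easy to see that the optimizer is always given by one of finitely many affine formulas. The work lies in showing that the formulas hold on polyhedral regions and fit together continuously, also when the active constraints are linearly dependent. We know three ways of doing this.

The first, that of the original paper, solves the Karush–Kuhn–Tucker (KKT) conditions for each independent set of active constraints and treats degeneracy separately. It remains the usual route (Schaller, Arnström, Bemporad, & Boyd, 2025; Li, Liu, & You, 2026). The second handles degeneracy by polyhedral geometry, through polar cones (Rawlings, Mayne, & Diehl, 2017, Chapter 7) or polyhedral multifunctions (Robinson, 1981). The third obtains continuity from a stability theorem for moving polyhedra (Hoffman, 1952; Yen, 1995), and then applies the theory of continuous selections of affine functions (Scholtes, 2012).

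In this paper, two observations replace these tools. Let $z$ be the optimizer under the constraints $Gz\le b$.

- The vector $z$ is a fixed linear function of $Gz$.
- The $i$th entry of $Gz$ is the smaller of its bound and the value it would take if the $i$th constraint were deleted.

By induction, $z$ is built from $b$ by linear maps and minima, and any such function is continuous and piecewise affine.

Both observations have classical roots. The first is the least-norm property of the pseudoinverse. The second restates the principle that a constraint violated by the relaxed optimizer must be active, which underlies the QP method of Theil and van de Panne (1960) and the recursive algorithms of Seidel (1991) and Welzl (1991). These are the closest antecedents of our argument. They use the principle to branch. We write it as an identity between continuous functions of the parameter, and apply it to all constraints at once. To our knowledge, the resulting formula and proof are new. Min–max and neural network representations of MPC laws are known (Wen, Ma, & Ydstie, 2009; Karg & Lucia, 2020; Lupu & Necoara, 2024), but they take the piecewise affine theorem as their starting point.

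Sections 2 and 3 reduce the finite and infinite horizon control problems to mp-QPs. The main theorem is proved in Sections 4.1 and 4.2, which need only problem (5) and the opening of Section 4. Section 5 derives the infinite horizon feedback, and Section 6 gives two examples.

## 2. Model predictive control

Consider the system and constraints

$$x(t+1)=Ax(t)+Bu(t), \tag{1}$$

$$D_1x(t)+D_2u(t)\le d, \tag{2}$$

with $x(t)\in\mathbb R^n$ and $u(t)\in\mathbb R^m$. Bounds on inputs and outputs are special cases of (2). A prime denotes transposition, and all weight matrices are symmetric.

Fix horizons $1\le N_u\le N_y$, weights $Q\succeq0$, $P\succeq0$, $R\succ0$, and a gain $K$. Let $x_k$ be the state predicted by (1) from $x_0=x$, using the free inputs $U=(u_0,\dots,u_{N_u-1})$ and then $u_k=Kx_k$ for $k\ge N_u$. MPC minimizes

$$J(U,x)=x_{N_y}'Px_{N_y}+\sum_{k=0}^{N_y-1}\left(x_k'Qx_k+u_k'Ru_k\right), \tag{3}$$

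subject to prescribed rows of (2) at finitely many prediction steps. It applies the first input $f(x)$ of the minimizer $U^*(x)$.

### 2.1. Reduction to an mp-QP

The predictions are linear in $(U,x)$, so the problem has the form

$$V(x)=\min_U\left\{\tfrac12U'HU+x'FU+\tfrac12x'Yx:\ GU\le W+Ex\right\}. \tag{4}$$

Here $H\succ0$, since $J(U,0)\ge\sum_{k<N_u}u_k'Ru_k$. Following Bemporad et al. (2002), put $z=U+H^{-1}F'x$ and $S=E+GH^{-1}F'$. Then $V(x)=V_z(x)+\frac12x'(Y-FH^{-1}F')x$, where

$$V_z(x)=\min_{z\in\mathbb R^s}\left\{\tfrac12z'Hz:\ Gz\le b(x)\right\},\qquad b(x)\triangleq W+Sx\in\mathbb R^q. \tag{5}$$

## 3. The constrained linear quadratic regulation problem

The infinite horizon problem is

$$V_\infty(x)=\inf\left\{\sum_{k=0}^\infty\left(x_k'Qx_k+u_k'Ru_k\right):\ x_0=x,\ \text{(1) and (2) hold for all }k\ge0\right\}. \tag{6}$$

Its reduction to a finite horizon is due to Sznaier and Damborg (1987), Chmielewski and Manousiouthakis (1996), and Scokaert and Rawlings (1998). We include a version of their argument for completeness.

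Here and in Section 5, assume that

$$(A,B)\text{ is stabilizable},\qquad Q\succ0,\qquad R\succ0,\qquad d>0. \tag{7}$$

By unconstrained LQ theory (Kwakernaak & Sivan, 1972), there are $P\succ0$ and $K$ with

$$K=-\bar R^{-1}B'PA,\qquad P=(A+BK)'P(A+BK)+K'RK+Q,$$

where $\bar R=R+B'PB$. Make the customary change of variables $v_k=u_k-Kx_k$. Completing the square at each step and summing gives

$$\sum_{k<N}\left(x_k'Qx_k+u_k'Ru_k\right)+x_N'Px_N=x'Px+\sum_{k<N}v_k'\bar Rv_k.$$

If the series in (6) converges, then $x_N\to0$. If it diverges, so does the right-hand side above. In both cases the cost in (6) equals

$$x'Px+\sum_{k=0}^\infty v_k'\bar Rv_k. \tag{8}$$

Let $\mathscr P^N$ be the relaxation of (6) that imposes (2) only for $k<N$. By (8), it is optimal to set $v_k=0$ for $k\ge N$. For $N\ge1$, what remains is an instance of (5), with $z=(v_0,\dots,v_{N-1})$ and $H=2\,\mathrm{diag}(\bar R,\dots,\bar R)$. Thus $\mathscr P^N$ has a unique optimal sequence $v^N(x)$ for every $N\ge0$ and every $x$ in

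$$X_\infty\triangleq\{x: V_\infty(x)<\infty\}.$$

Choose $c>0$ so small that $(D_1+D_2K)x\le d$ on $\Omega=\{x:x'Px<c\}$. By the Riccati equation, the feedback $u=Kx$ keeps the state in $\Omega$. In particular, $X_\infty$ contains every state that can be driven to the origin under (2), even asymptotically, because one can switch to $K$ on entering $\Omega$. Define

$$O_N\triangleq\{x\in X_\infty:\ x_N\in\Omega\text{ when }v^N(x)\text{ is applied}\}.$$

**Lemma 1.** *Assume* (7). *For $x\in O_N$, the sequence $v^N(x)$ is the unique optimizer of* (6). *The sets $O_N$ increase with $N$, and their union is $X_\infty$.*

**Proof.** Let $x\in O_N$. From step $N$ on, the input is $Kx_k$ and the state stays in $\Omega$, so $v^N(x)$ satisfies all the constraints. As the unique optimizer of a relaxation, it is the unique optimizer of both (6) and $\mathscr P^{N+1}$. This also gives $x\in O_{N+1}$.

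Now let $x\in X_\infty$. Choose $\gamma>0$ with $\xi'Q\xi\ge\gamma$ for all $\xi\notin\Omega$, and $N$ with $N\gamma>V_\infty(x)$. The cost of $v^N(x)$ is at most $V_\infty(x)$, so its trajectory has $x_k\in\Omega$ for some $k<N$. Replacing $v_k,v_{k+1},\dots$ by zero preserves feasibility and does not increase (8). By uniqueness these terms are already zero, and hence $x_N\in\Omega$. □

## 4. Multi-parametric quadratic programming

We now study (5) for any $H\succ0$ and arbitrary $G$, $W$, $S$. Given $X\subseteq\mathbb R^n$, let $X_f$ be the set of $x\in X$ for which (5) is feasible. For such $x$ the optimizer $z(x)$ exists and is unique, since the cost is continuous, coercive, and strictly convex, and the feasible set is closed and convex.

**Definition 1.** A *cell* is a convex polyhedral region given by finitely many affine inequalities, strict or not. A function is *piecewise affine* (*piecewise quadratic*) if its domain is covered by finitely many disjoint cells, within each of which it agrees with an affine (quadratic) function.

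Continuous piecewise affine functions $\mathbb R^n\to\mathbb R$ are closed under linear combinations and minima. Indeed, given $g$ and $h$, intersect their cells pairwise. For $\min\{g,h\}$, split each intersection into the parts $g\le h$ and $g>h$.

### 4.1. A formula for the optimizer

A superscript $i$ denotes the $i$th row. For $I\subseteq\{1,\dots,q\}$, a subscript $I$ selects the rows in $I$, and $\mathrm{QP}_I(x)$ is problem (5) with only those constraints.

The matrix $G_I$ is injective on the subspace

$$L_I\triangleq\{z:\ z'Hw=0\text{ for all }w\in\ker G_I\},$$

because $z\in L_I\cap\ker G_I$ implies $z'Hz=0$. We can therefore fix a matrix $M_I$, independent of $x$, such that $M_IG_Iz=z$ for all $z\in L_I$.

**Theorem 1.** *Let $H\succ0$. Define $\varphi_I:\mathbb R^n\to\mathbb R^s$ by $\varphi_\emptyset=0$ and*

$$\varphi_I(x)=M_I\Big[\min\big\{b^i(x),\ G^i\varphi_{I\setminus\{i\}}(x)\big\}\Big]_{i\in I}, \tag{9}$$

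*where the bracket is a column vector. Then $\varphi_I$ is continuous and piecewise affine, and $\varphi_I(x)$ is the optimizer of $\mathrm{QP}_I(x)$ whenever that problem is feasible.*

**Proof.** The first claim holds because $\varphi_I$ is built from affine functions by linear combinations and minima. We prove the second by induction on $|I|$, the case $I=\emptyset$ being clear.

Let $z$ be the optimizer of $\mathrm{QP}_I(x)$. For $w\in\ker G_I$ the whole line $z+tw$ is feasible, so $z'Hw=0$. Hence $z\in L_I$, and

$$z=M_IG_Iz. \tag{10}$$

Fix $i\in I$. The problem $\mathrm{QP}_{I\setminus\{i\}}(x)$ has the feasible point $z$, so by induction its optimizer is $y=\varphi_{I\setminus\{i\}}(x)$.

- If $G^iy\le b^i(x)$, then $y$ is feasible for $\mathrm{QP}_I(x)$, and so $z=y$.
- If $G^iy>b^i(x)$, then $y\ne z$, so $y$ costs strictly less than $z$. This forces $G^iz=b^i(x)$. Otherwise, for small $t>0$, the point $z+t(y-z)$ would be feasible for $\mathrm{QP}_I(x)$ and, by convexity, cheaper than $z$.

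In both cases $G^iz=\min\{b^i(x),G^iy\}$. Substituting these entries in (10) gives $z=\varphi_I(x)$. □

#### 4.1.1. Degeneracy

The proof places no condition on the rows of $G$. They may be dependent, repeated, or zero, any number of constraints may be active, and $X_f$ may have empty interior. One valid choice in all cases is $M_I=H^{-1/2}(G_IH^{-1/2})^\dagger$, where $\dagger$ denotes the Moore–Penrose inverse. Different choices of $M_I$ can change $\varphi_I(x)$ only where $\mathrm{QP}_I(x)$ is infeasible.

### 4.2. Continuity and convexity

We can now deduce Theorem 4 of Bemporad et al. (2002). Write $\varphi=\varphi_{\{1,\dots,q\}}$.

**Theorem 2.** *In problem* (5), *suppose that $H\succ0$ and that $X$ is convex. Then:*

(i) *$X_f$ is convex;*

(ii) *$z(x)$ is continuous and piecewise affine on $X_f$. More precisely, there are finitely many disjoint cells $C_j$ such that $X_f=\bigcup_j(X\cap C_j)$ and $z(x)$ is affine on each $X\cap C_j$;*

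(iii) *$V_z$ is continuous, convex, and piecewise quadratic on $X_f$.*

**Proof.** By Theorem 1, $z=\varphi$ and $V_z=\frac12\varphi'H\varphi$ on $X_f$. This gives continuity and the piecewise structure of both functions. It also shows that (5) is feasible exactly when $G\varphi(x)\le b(x)$. On each cell of $\varphi$ these inequalities are affine, and appending them yields the cells $C_j$.

Convexity follows in the usual way. Let $x_1,x_2\in X_f$ and $\alpha\in[0,1]$. The point $\alpha z(x_1)+(1-\alpha)z(x_2)$ is feasible at the parameter $\alpha x_1+(1-\alpha)x_2\in X$, and its cost is at most $\alpha V_z(x_1)+(1-\alpha)V_z(x_2)$. □

If closed regions are preferred, replace each nonempty $C_j$ by its closure. The relative interiors remain disjoint, and both feasibility and the affine formulas persist because $\varphi$ is continuous. Formula (9) also shows that $\varphi$ is globally Lipschitz.

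**Corollary 1.** *For the MPC problem of Section 2, the feasible states form a convex set. On it, $U^*$ and the control law $f$ are continuous and piecewise affine, and $V$ is continuous, convex, and piecewise quadratic.*

**Proof.** Apply Theorem 2 with $X=\mathbb R^n$. We have $U^*(x)=z(x)-H^{-1}F'x$, and $f(x)$ consists of its first $m$ components. The difference $V-V_z$ is the quadratic form $\min_{U\in\mathbb R^s}J(U,x)$, which is nonnegative by (3) and therefore convex. □

### 4.3. Comparison with earlier proofs

The shortest complete earlier proof known to us is the KKT argument, with degeneracy handled by Carathéodory's theorem. It proceeds as follows.

1. Obtain nonnegative multipliers from Farkas' lemma.
2. Use the conic Carathéodory theorem to support them on independent rows.
3. Solve the KKT equations for the multipliers and the optimizer on each such set of rows.
4. Use the sufficiency of the KKT conditions to describe a closed polyhedron on which that solution is optimal.
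5. Deduce continuity by pasting along this finite closed cover.

The proof of Theorem 1 uses neither of the theorems in steps 1 and 2, and does not reprove them. It has no dual variables, and it does not need to identify the region of any active set or to match formulas across boundaries. It uses only the existence and uniqueness of the minimizer and a left inverse of an injective linear map.

The stability theory behind the third route of Section 1 is not needed either, and its basic estimate follows from (9). Take $H$ and $S$ to be identity matrices and $W=0$, so that the parameter is $b$ itself. Then $\varphi$ vanishes on nonnegative vectors and has a Lipschitz constant $\kappa$. If $\{z:Gz\le b\}$ is nonempty, its distance from a point $y$ is

$$\|\varphi(b-Gy)\|=\|\varphi(b-Gy)-\varphi((b-Gy)_+)\|\le\kappa\,\|(Gy-b)_+\|,$$

where $(\cdot)_+$ is the componentwise positive part. This is the error bound of Hoffman (1952).

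### 4.4. Complexity and critical regions

Recursion (9) involves $q2^{q-1}$ minima, arranged in $q$ layers. We offer it as a proof and a representation, and make no claim of computational efficiency. Its cells may be needlessly small, but the familiar description by at most $2^q$ regions is easily recovered. Nothing else in the paper depends on this subsection.

Let $CR_I$ be the set of $x\in X_f$ for which the constraints active at $z(x)$ are exactly those in $I$. These sets partition $X_f$.

**Proposition 1.** *Let $H\succ0$ and let $X$ be a polyhedron. Each nonempty $CR_I$ is convex and has polyhedral closure. On it, $z(x)=M_Ib_I(x)$, read as $0$ if $I=\emptyset$.*

**Proof.** Let $z$ be feasible at $x$ with active set $I$. A small step from $z$ in the direction $w$ is feasible exactly when $G_Iw\le0$. By convexity, $z$ is optimal if and only if $z'Hw\ge0$ for all such $w$. Taking $\pm w\in\ker G_I$ shows that an optimal $z$ lies in $L_I$, so $z=M_Ib_I(x)$.

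This optimality condition, together with $x\in X$, $G_Iz=b_I(x)$, and $G^iz<b^i(x)$ for $i\notin I$, defines a convex set of pairs $(x,z)$. Its projection $CR_I$ is therefore convex.

By Theorem 2, each $CR_I\cap C_j$ is a cell. The closure of $CR_I$ is thus a convex set that is a finite union of closed polyhedra. It is a polyhedron, because the closed convex hull of finitely many nonempty polyhedra is a polyhedron (Rockafellar, 1970, Theorem 19.6). □

## 5. State feedback for the infinite horizon problem

Continuity of the finite horizon optimizer lets us choose one horizon for a whole compact set of initial states. That set need not be a polytope, and the constraint set need not be bounded.

**Theorem 3.** *Assume* (7), *and let $\chi_0\subseteq X_\infty$ be compact. There is a continuous piecewise affine function $f_\infty:\mathbb R^n\to\mathbb R^m$ such that, for every $x(0)\in\chi_0$, the unique optimal input for* (6) *is*

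$$u(t)=f_\infty(x(t)),\qquad t\ge0.$$

*The resulting state tends to zero, and $V_\infty$ is continuous and piecewise quadratic on $\chi_0$.*

**Proof.** By Theorem 1, the state $x_N$ reached under $v^N(x)$ depends continuously on $x\in X_\infty$. Since $\Omega$ is open, $O_N$ is relatively open in $X_\infty$. Lemma 1 and compactness give $N\ge1$ with $\chi_0\subseteq O_N$.

Let $\varphi$ be the function of Section 4.2 for $\mathscr P^N$, and let $f_\infty(x)$ be $Kx$ plus the first $m$ components of $\varphi(x)$. For $x\in O_N$, Lemma 1 and (8) show that the first optimal input is $f_\infty(x)$ and that

$$V_\infty(x)=x'Px+\tfrac12\varphi(x)'H\varphi(x).$$

Let $x_1$ be the next state. The tail $(v_1,v_2,\dots)$ of $v^N(x)$ is feasible from $x_1$ with finite cost, so $x_1\in X_\infty$. This tail equals $v^{N-1}(x_1)$, since otherwise substituting $v^{N-1}(x_1)$ for it would improve $v^N(x)$. It brings the state into $\Omega$ after $N-1$ steps. Hence $x_1\in O_{N-1}\subseteq O_N$, and by Lemma 1 the tail is optimal for (6) at $x_1$. Induction on $t$ gives the feedback formula. Finally, finite cost and $Q\succ0$ imply $x(t)\to0$. □

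## 6. Examples

### 6.1. A single saturating input

Consider $\mathscr P^1$ with one input and only the constraint $u_{\min}\le u\le u_{\max}$. With $z=u-Kx$, the two constraints are $z\le u_{\max}-Kx$ and $-z\le Kx-u_{\min}$. Taking $M_{\{2\}}=-1$ gives $\varphi_{\{2\}}(x)=\max\{u_{\min}-Kx,0\}$. Taking $M_{\{1,2\}}=[1\ \ 0]$ then gives

$$u=Kx+\varphi(x)=\min\{u_{\max},\max\{u_{\min},Kx\}\}.$$

Thus (9) extends the saturated linear controller to coupled constraints.

### 6.2. A degenerate problem

Minimize $\frac12(z_1^2+z_2^2)$ subject to

$$z_1\le x_1,\qquad z_2\le x_2,\qquad z_1+z_2\le x_3,$$

where subscripts now denote components. The first layer of (9) is

$$\varphi_{\{1\}}=\min\{x_1,0\}\begin{bmatrix}1\\0\end{bmatrix},\quad
\varphi_{\{2\}}=\min\{x_2,0\}\begin{bmatrix}0\\1\end{bmatrix},\quad
\varphi_{\{3\}}=\min\{x_3/2,0\}\begin{bmatrix}1\\1\end{bmatrix}.$$

Use $M_I=G_I^{-1}$ for $|I|=2$, and let $M_{\{1,2,3\}}$ select the first two entries. For all $x\in\mathbb R^3$ we obtain

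$$z_1(x)=\min\big\{x_1,\ \min\{x_2,x_3,0\}-\min\{x_2,x_3/2,0\}\big\},$$

$$z_2(x)=\min\big\{x_2,\ \min\{x_1,x_3,0\}-\min\{x_1,x_3/2,0\}\big\}.$$

At $x=(-1,-3,-4)$ this gives $z=(-1,-3)$, where all three constraints are active. The multipliers are $(1-\tau,3-\tau,\tau)$ for any $\tau\in[0,1]$, and keeping only the independent rows 1 and 3 produces a negative multiplier. A KKT argument must therefore choose its rows with care at this point, while (9) applies unchanged.

## 7. Conclusions

For a strictly convex mp-QP, deleting one constraint at a time expresses the optimizer through affine maps and minima. This proves continuity and piecewise affinity together, with no special treatment of degeneracy. The explicit MPC law follows, as does the infinite horizon regulator on compact subsets of $X_\infty$ under assumptions (7). The recursion has exponential size, and we leave open whether it can be pruned enough to serve as an implementation.
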